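# FINITE TYPE AND MINIMAL POSITIVE BASES IN THE CONVERGENCE OF PATTERN SEARCH ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Torczon proved that rank ordered and positive basis pattern search methods satisfy $\liminf\|\nabla f(x_k)\|=0$. They obtained the full limit when every step is as good as the best core step and the step length parameter eventually stops growing. We relax both restrictions, retaining their assumptions of a $C^1$ objective, a compact level set, and bounded patterns.

Suppose that $f$ is $C^r$ near each stationary point and has there a nonzero derivative of order at most $r$ along every lattice direction. If, at bounded intervals, the method either does as well as the best core step or expands, then $\nabla f(x_k)\to0$ and $\min_{j\le k}\|\nabla f(x_j)\|=o(k^{-1/r})$, however often it expands. No larger exponent is valid in all dimensions.

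For $C^1$ objectives with countably many stationary points, a minimal positive basis searched in a fixed order, without expansions, yields convergent iterates even when the first improvement found is accepted. With a maximal positive basis this can fail for a polynomial.

**Key words.** direct search methods, pattern search, simple decrease, positive bases, finite type

## 1. Introduction

This paper concerns the rank ordered and positive basis pattern search methods of Lewis and Torczon [11] for the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\quad f(x).$$

These methods move on a lattice scaled by a parameter $\Delta_k$, and they accept a step as soon as it lowers $f$. If $f$ is continuously differentiable and the initial level set is compact, a subsequence of the gradients tends to zero [11, Theorem 3.1]. To obtain the full limit, [11, Theorem 3.2] assumes bounded patterns and makes two further demands, both inherited from [14]. The step taken must be as good as every step in the core pattern, and from some iteration on $\Delta_k$ must never increase. This rules out two common practices: taking the first improvement found, and lengthening the step after a success.

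Some restriction is needed, since Audet [1] found a $C^1$ objective for which pattern search has a nonstationary limit point. The analysis of Audet and Dennis [2] accordingly concerns subsequences of unsuccessful iterations, and the full limit in the survey [10] takes $\Delta_k\to0$ as a hypothesis.

More is known when the acceptance rule is changed. If a decrease proportional to $\Delta_k^2$ is required, then $\sum\Delta_k^2<\infty$ [9], and Vicente [15] proved that the smallest gradient is $O(k^{-1/2})$. His treatment of simple decrease rests on an additional assumption about the decrease achieved. With sufficient decrease, expanding after every success also gives the full limit, a result presented in [8]. Adaptive direct search [3] forces $\Delta_k\to0$ by excluding neighborhoods of earlier trial points. Its authors contrast this with lattice methods, for which the available guarantee is $\liminf\Delta_k=0$.

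We leave the acceptance rule alone. Our main observation is that simple decrease becomes sufficient decrease by itself, over a bounded number of iterations, unless $f$ is flat along a line. The reason is algebraic: a polynomial that is constant along a long enough path of the method must be constant on a line. If $f$ has *type at most $r$* at its stationary points, in the sense of §2.3, this gives $\sum\Delta_k^r<\infty$, the full limit, and the rate $o(k^{-1/r})$ for the smallest gradient. Expansions are unrestricted, and only a weak hypothesis on the exploratory moves remains. Away from the stationary points $f$ need only be $C^1$. We show that the exponent is optimal when the dimension is unrestricted, and that one flat direction can destroy the full limit even for a $C^\infty$ objective.

Our second observation needs no extra smoothness. Minimal positive bases were proposed in [11] to save evaluations, but they also converge under weaker conditions than the classical maximal ones. If $\Delta_k\to0$ and the stationary points are countable, a minimal positive basis searched in a fixed order may always take the first improvement, and the iterates still converge to a stationary point. Coordinate search lacks this property.

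**Notation.** Norms are Euclidean unless marked otherwise. We write $g=\nabla f$, $g_k=g(x_k)$, $f_k=f(x_k)$, and $L(x_0)=\{x:f(x)\le f(x_0)\}$. The $l$th derivative of $t\mapsto f(p+td)$ at $t=0$ is $D^lf(p)[d]^l$. A matrix is identified with the set of its columns. The letters $c$ and $C$ stand for positive constants independent of $k$.

## 2. Pattern Search Methods

We recall the framework of [11]. Fix a nonsingular $B\in\mathbf R^{n\times n}$. At iteration $k$ there is an integral generating matrix $C_k=[\Gamma_k\ L_k\ 0]$, where $\Gamma_k$ is drawn from a finite set. The columns of $\Delta_kB\Gamma_k$ are the *core steps*. Fix also a rational $\tau>1$, a negative integer power $\theta$ of $\tau$, and a finite set $\Lambda$ of nonnegative integer powers of $\tau$.

**Algorithm 1.** Given $x_0$ and $\Delta_0>0$, repeat for $k=0,1,\dots$:

- a) Choose $s_k\in\Delta_kBC_k$. If some core step lowers $f$, then $s_k$ must lower $f$.
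- b) If $f(x_k+s_k)<f_k$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\lambda_k\Delta_k$ for some $\lambda_k\in\Lambda$.
- c) Otherwise it is *unsuccessful*. Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$.

The following assumptions, all made in [11, Theorem 3.2], are in force throughout.

**Standing Assumptions.** The set $L(x_0)$ is compact, $f$ is $C^1$ on an open set $\Omega\supset L(x_0)$, and the columns of the matrices $C_k$ are uniformly bounded.

Thus $f_k$ decreases to a limit $f_*$, and the columns of the matrices $BC_k$ form a finite set $\mathcal D$. We put
$$R=\max_{d\in\mathcal D}\|d\|,\qquad \lambda=\max\Lambda,\qquad d_k=(x_{k+1}-x_k)/\Delta_k\in\mathcal D .$$

### 2.1. The two classes of core patterns

In a *positive basis* method, $\Gamma_k$ is a positive basis: its nonnegative combinations fill $\mathbf R^n$, and no proper subset has this property. Such a basis has between $n+1$ and $2n$ elements, and is called *minimal* or *maximal* in the extreme cases [6].

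In a *rank ordered* method, $\Gamma_k=[S_k\ R_k]$ with $S_k$ square and nonsingular. The point $x_k$ and the points $x_k+\Delta_kd$, $d\in BS_k$, are labeled $v_k^0,\dots,v_k^n$ so that $v_k^0$ has the least objective value and $v_k^n$ the greatest. One core step must have the form

$$\sigma_k=\sum_{i=1}^n\beta_k^i(v_k^0-v_k^i),\qquad \beta_k^i\ge0,\quad\beta_k^n>0. \tag{1}$$

The coefficients are determined by $\Gamma_k$, the chosen column, and the labeling. They therefore take only finitely many values.

### 2.2. Two relaxations of the Strong Hypotheses

Call iteration $k$ *complete* if $f_{k+1}\le f(x_k+s)$ for every core step $s$, and *expanding* if $\Delta_{k+1}>\Delta_k$. Unsuccessful iterations are complete. The Strong Hypotheses on Exploratory Moves of [11] make every iteration complete, and so imply each of the following.

**Weak Hypothesis.** There is an $m$ such that among any $m$ consecutive iterations at least one is complete or expanding.

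**One-Sided Hypothesis.** There is an $\ell\in\mathbf R^n$ such that $\ell^Td_k>0$ whenever iteration $k$ is not complete.

A method that takes the first improvement it finds and then doubles $\Delta_k$ satisfies the Weak Hypothesis with $m=1$.

For the second hypothesis, let $b_1,\dots,b_{n+1}$ be a fixed minimal positive basis. Consider the method that tries the steps $\Delta_kb_i$, with $b_{n+1}$ last, and takes the first improvement. The vectors $b_1,\dots,b_n$ are linearly independent [6], so some $\ell$ satisfies $\ell^Tb_i=1$ for $i\le n$. If $b_{n+1}$ is accepted, all the other steps have failed and the iteration is complete. Hence the One-Sided Hypothesis holds.

### 2.3. Functions of finite type

Let $r\ge2$ be an integer. We say that $f$ has *type at most $r$* at $p$ if $f$ is $C^r$ near $p$ and, for every nonzero $d\in B\mathbf Q^n$,
$$D^lf(p)[d]^l\ne0\quad\text{for some } l\in\{1,\dots,r\}.$$
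The name is borrowed from harmonic analysis, where it refers to finite order of contact with lines; see [5]. Here only lattice directions matter. A $C^2$ function has type at most $2$ wherever its Hessian is definite. The next result gives two larger families of examples.

**PROPOSITION 2.1.**

1. *Suppose $f$ is $C^r$ on $\Omega$ and has countably many stationary points in $L(x_0)$, at each of which some partial derivative of order between $2$ and $r$ is nonzero. Then, for almost every $B$, $f$ has type at most $r$ at all of these points.*
2. *If $f$ is real analytic on $\Omega$, there is an $r$ such that, for every $B$, $f$ has type at most $r$ throughout $L(x_0)$.*

*Proof.* For each stationary $p$ and each nonzero $q\in\mathbf Q^n$, one of the polynomials $B\mapsto D^lf(p)[Bq]^l$, $l\le r$, is nonzero. The exceptional matrices thus lie in a countable union of null sets.

For the second part, consider the nested compact sets
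$$\{(p,d): p\in L(x_0),\ \|d\|=1,\ D^lf(p)[d]^l=0\text{ for }1\le l\le r\}.$$
If none is empty, they have a common element $(p,d)$, and $f(p+td)=f(p)$ for small $t$. The largest interval $[0,T]$ on which this identity holds is bounded, and $p+Td\in L(x_0)$. Analyticity at $p+Td$ extends the identity beyond $T$, a contradiction. □

## 3. Convergence analysis

In the first three theorems, $\{x_k\}$ is produced by a rank ordered or positive basis method under the Standing Assumptions. Our main result places no restriction on the choice of $\lambda_k\in\Lambda$ beyond the Weak Hypothesis.

**THEOREM 3.1.** *Suppose the Weak Hypothesis holds and $f$ has type at most $r$ at every stationary limit point of $\{x_k\}$. Then*
$$\lim_{k\to\infty}\|g_k\|=0,$$
*and*
$$\sum_k\Delta_k^r<\infty,\qquad \min_{j\le k}\|g_j\|=o(k^{-1/r}). \tag{2}$$
*If every successful iteration is expanding, then also $\sum_k\|g_k\|^r<\infty$.*

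The Weak Hypothesis is not needed for (2) if the type condition also holds at the other limit points.

**THEOREM 3.2.** *Suppose $f$ has type at most $r$ at every limit point of $\{x_k\}$. Then (2) holds, and the sum of $\|g_k\|^r$ over the unsuccessful iterations is finite.*

The next theorem uses only continuous differentiability. Its first part contains [11, Theorem 3.2].

**THEOREM 3.3.** *Suppose $\Delta_k\to0$, as happens if $\lambda_k=1$ for all large $k$ or if Theorem 3.2 applies.*

1. *If the Weak Hypothesis holds, then $\|g_k\|\to0$.*
2. *If the One-Sided Hypothesis holds and $L(x_0)$ contains at most countably many stationary points, then $\{x_k\}$ converges to a stationary point.*

Finally, the exponent in (2) cannot be improved uniformly in $n$.

**THEOREM 3.4.** *Let $r\ge2$ be an integer and $0<q<r$. There are an $n$, a function $f\in C^r(\mathbf R^n)$, and a run of a positive basis method that satisfies the hypotheses of Theorems 3.1 and 3.2 and for which*
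$$\|g_k\|\ge\tfrac23\Delta_k\ge c\,(k+1)^{-1/q}\quad\text{for all }k.$$
*In this run every iteration is complete and $\lambda_k=1$.*

The proof of Theorem 3.1 has four steps.

1. We bound the decrease at a complete iteration, and the time for which $\Delta_k$ can stay large (§3.1).
2. We show that, late in the run, $\Delta_k$ can be small only near a stationary point (§3.2).
3. We show that near such a point a bounded number of iterations either reduces $\Delta_k$ or lowers $f$ by $c\Delta_k^r$ (§3.3).
4. We sum these estimates (§3.4).

The first step makes arguments from [11] and [14] quantitative, and the main new ingredient is the third. Theorem 3.4 is proved in §4.

### 3.1. Descent and the lattice

Choose $\rho_0>0$ so that the closed $\rho_0$-neighborhood of $L(x_0)$ lies in $\Omega$. For $\rho\le\rho_0$, and for $R\Delta_k\le\rho_0$, put
$$\omega(\rho)=\max_{x\in L(x_0),\ \|y-x\|\le\rho}\|g(y)-g(x)\|,\qquad \omega_k=\max_{\|y-x_k\|\le R\Delta_k}\|g(y)-g_k\| .$$
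Then $\omega_k\le\omega(R\Delta_k)$, and $\omega(\rho)\to0$ as $\rho\to0$.

**PROPOSITION 3.5.** *There are $c_0,c_1>0$ such that every complete iteration with $R\Delta_k\le\rho_0$ satisfies*
$$f_k-f_{k+1}\ge\Delta_k\,(c_0\|g_k\|-c_1\omega_k). \tag{3}$$
*In particular, $\|g_k\|\le(c_1/c_0)\,\omega_k$ if the iteration is unsuccessful.*

For positive bases, bounds of the last kind appear in [7] and [10].

*Proof.* Let $e=R\Delta_k\omega_k$. Every core step $s$ satisfies $|f(x_k+s)-f_k-g_k^Ts|\le e$. It therefore suffices to find a core step with $g_k^Ts\le-c\Delta_k\|g_k\|+Ce$.

If $\Gamma_k$ is a positive basis, the function $u\mapsto\max_{d\in B\Gamma_k}u^Td$ is positive and continuous on the unit sphere. Since there are finitely many $\Gamma_k$, some core step has $g_k^Ts\le-c\Delta_k\|g_k\|$.

In the rank ordered case the same reasoning gives a $d\in BS_k$ with $|g_k^Td|\ge c\|g_k\|$. Hence
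$$f(v_k^n)-f(v_k^0)\ge|f(x_k+\Delta_kd)-f_k|\ge c\Delta_k\|g_k\|-e .$$
For every $i$ we have $g_k^T(v_k^0-v_k^i)\le f(v_k^0)-f(v_k^i)+2e\le2e$. Using the preceding display for $i=n$ and substituting in (1), we get
$$g_k^T\sigma_k\le-c\beta_k^n\Delta_k\|g_k\|+3e\sum_i\beta_k^i .$$
The coefficients take finitely many values and $\beta_k^n>0$, so $\sigma_k$ is the required step. □

**PROPOSITION 3.6.** *For every $\delta>0$ there is a $T$ such that $\min_{k\le j\le k+T}\Delta_j<\delta$ for all $k$.*

*Proof.* A successful step has length at least $\Delta_k/\|B^{-1}\|$ and at most $\operatorname{diam}L(x_0)$. Since $\Delta_k$ grows only after such steps, $\{\Delta_k\}$ is bounded. Its values not less than $\delta$ are then finitely many rational multiples of $\Delta_0$, and so are integer multiples of some $h>0$.

During any stretch of iterations with $\Delta_j\ge\delta$, distinct iterates are therefore at least $h/\|B^{-1}\|$ apart. Compactness bounds their number, uniformly over all stretches. No iterate is revisited after it has been left. The number of consecutive failures at each is also bounded, because a failure multiplies $\Delta_j$ by $\theta$. □

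In particular $\liminf\Delta_k=0$, and infinitely many iterations are unsuccessful. Some sequence of unsuccessful iterations has $\Delta_k\to0$, so a stationary limit point exists by Proposition 3.5. If $\lambda_k=1$ for all large $k$, then $\Delta_k\to0$.

### 3.2. Small steps and small gradients

The next proof combines the argument of [14] for complete iterations with the geometric summation used for expanding iterations in [8].

**PROPOSITION 3.7.** *Under the Weak Hypothesis, for every $\eta>0$ there is a $\nu>0$ such that only finitely many $k$ satisfy both $\Delta_k\le\nu$ and $\|g_k\|>\eta$.*

*Proof.* Choose $\rho\in(0,\rho_0]$ with $\omega(\rho)\le\eta/2$. Then choose $\nu$ so that
$$\frac{R\nu}{\theta}\le\rho_0,\qquad c_1\,\omega\Big(\frac{R\nu}{\theta}\Big)\le\frac{c_0\eta}4,\qquad \frac{\tau\nu}{\tau-1}\le\frac{\rho}{2mR}.$$
By (3), a complete iteration $i$ with $\Delta_i\le\nu/\theta$ and $\|g_i\|\ge\eta/2$ satisfies
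$$f_i-f_{i+1}\ge c_0\eta\Delta_i/4. \tag{4}$$

Let $k$ come after the first unsuccessful iteration, with $\Delta_k\le\nu$ and $\|g_k\|>\eta$. Let $k'$ be the last unsuccessful iteration before $k$. Then $\theta\Delta_{k'}=\Delta_{k'+1}\le\dots\le\Delta_k\le\nu$. Since (4) fails for $i=k'$, we have $\|g_{k'}\|<\eta/2$. Hence $x_{k'+1}=x_{k'}$ is farther than $\rho$ from $x_k$.

Let $j\in[k'+1,k)$ be the last index with $\|x_j-x_k\|>\rho$. Let $I$ and $J$ be the sets of complete and of expanding iterations strictly between $j$ and $k$. Each $i\in[j,k)$ is followed within $m$ places by an element of $I\cup J\cup\{k\}$. As $\Delta_i$ is nondecreasing on this range,
$$\frac\rho R\le\sum_{i=j}^{k-1}\Delta_i\le m\Big(\sum_{i\in I}\Delta_i+\sum_{i\in J}\Delta_i+\nu\Big).$$
For $i\in J$ we have $(\tau-1)\Delta_i\le\Delta_{i+1}-\Delta_i$, so $\sum_J\Delta_i\le\nu/(\tau-1)$. It follows that $\sum_I\Delta_i\ge\rho/(2mR)$.

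Every $i\in I$ has $\|x_i-x_k\|\le\rho$, so (4) applies to it. Thus
$$f_{k'}-f_*\ge\frac{c_0\eta\rho}{8mR}.$$
Since $k'\to\infty$ as $k\to\infty$, this is possible for only finitely many $k$. □

### 3.3. The algebraic origin of sufficient decrease

Record iteration $k$ by the *letter* $(d_k,\Delta_{k+1}/\Delta_k)$. There are finitely many letters. A failure is recorded by $(0,\theta)$, and we call the other letters *successful*.

To a letter $a=(d,\mu)$ attach the affine map $A_a(z)=d+\mu z$. To a word $u=a_1\cdots a_l$ attach $A_u=A_{a_1}\circ\dots\circ A_{a_l}$, the empty word giving the identity. If iterations $k,\dots,k+l-1$ spell $u$, then
$$x_{k+l}=x_k+\Delta_kA_u(0). \tag{5}$$
The *path* of $u$ is the finite set $Z(u)=\{A_{u'}(0):u'\text{ is a prefix of }u\}$. It contains $0$ and lies in $B\mathbf Q^n$. A *factor* of a word is a finite block of consecutive letters.

**PROPOSITION 3.8.** *Let $W=(d^1,\mu^1)(d^2,\mu^2)\cdots$ be an infinite word such that*

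1. *$\mu^1\mu^2\cdots\mu^j\ge1$ for every $j$, and*
2. *$A_u(0)\ne0$ for every factor $u$ that begins with a successful letter.*

*Then there are a factor $\bar u$ of $W$ and a nonzero $b\in B\mathbf Q^n$ such that every polynomial of degree at most $r$ that vanishes on $Z(\bar u)$ vanishes on the line $\mathbf Rb$.*

The nested words in the proof are those of Bean, Ehrenfeucht, and McNulty [4] and Zimin [17].

*Proof.* Call a nonempty word *frequent* if the positions at which it occurs in $W$ have positive upper density. If $s$ of the first $j$ letters are successful, then $\lambda^s\theta^{j-s}\ge1$. Hence $s/j\ge\log(1/\theta)/\log(\lambda/\theta)>0$, and some successful letter $u_0$ is frequent.

We claim that if $u$ is frequent, so is $uvu$ for some possibly empty word $v$. The occurrences of $u$ in some residue class modulo the length of $u$ have upper density $\alpha>0$, and they do not overlap. Those whose successor in this class is more than $2/\alpha$ places away have upper density at most $\alpha/2$. The others thus have positive upper density. Each of them begins an occurrence of one of finitely many words $uvu$, which proves the claim.

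We obtain factors $u_{i+1}=u_iv_iu_i$, $i\ge0$, all beginning with $u_0$. Let $E_i$ be the space of polynomials of degree at most $r$ that vanish on $Z(u_i)$. These spaces are finite dimensional and decreasing, so $E_i=E_{i+1}$ for some $i$. Put $A=A_{u_iv_i}$. Then $A(z)=b+\mu z$ with $\mu>0$ and $b\in B\mathbf Q^n$, and $b\ne0$ by the second assumption.

Now $A(Z(u_i))\subset Z(u_{i+1})$. Hence, if $Q\in E_i=E_{i+1}$, then $Q\circ A\in E_i$. By induction $Q\circ A^j\in E_i$ for all $j\ge1$. Evaluating at $0$ gives
$$Q\big((1+\mu+\dots+\mu^{j-1})\,b\big)=0,\qquad j=1,2,\dots.$$
So $Q$ has infinitely many zeros on $\mathbf Rb$, and vanishes on that line. Take $\bar u=u_i$. □

We now pass from polynomials to $f$.

**PROPOSITION 3.9.** *Let $K$ be a nonempty compact set at each point of which $f$ has type at most $r$. There are $N\ge1$ and $\delta,c>0$ with the following property. If $\operatorname{dist}(x_k,K)\le\delta$, $\Delta_k\le\delta$, and $\Delta_j\ge\Delta_k$ for $k\le j\le k+N$, then*
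$$f_k-f_{k+N}\ge c\,\Delta_k^r .$$

*Proof.* Suppose not. Then for each $N$ there is an index $k=k(N)$ with
$$\operatorname{dist}(x_k,K)\le\frac1N,\quad \Delta_k\le\frac1N,\quad \min_{k\le j\le k+N}\Delta_j=\Delta_k,\quad f_k-f_{k+N}<\frac{\Delta_k^r}{N}. \tag{6}$$
Pass to a subsequence of values of $N$ along which $x_{k(N)}\to p\in K$ and, for each fixed $j\ge0$, the letter of iteration $k(N)+j$ is eventually constant. The limiting letters form an infinite word $W$.

By (6), $W$ satisfies the first assumption of Proposition 3.8. Every factor of $W$ is spelled by actual iterations, and a block of iterations containing a success lowers $f$ strictly. By (5), the second assumption holds too. Let $\bar u$ and $b$ be given by that proposition.

Suppose an occurrence of $\bar u$ is preceded by $i$ letters of $W$. Put $y=x_{k(N)+i}$ and $h=\Delta_{k(N)+i}$. Then $\Delta_{k(N)}\le h\le\lambda^i\Delta_{k(N)}$, and so $h\to0$ and $y\to p$. For large $N$ the points $y+hz$, $z\in Z(\bar u)$, are iterates with indices in $[k(N),k(N)+N]$. By (6),
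$$f(y+hz)-f(y)=o(h^r),\qquad z\in Z(\bar u).$$
Because $f$ is $C^r$ near $p$, the Taylor polynomials
$$Q_N(z)=\sum_{l=1}^r\frac{h^l}{l!}D^lf(y)[z]^l$$
also satisfy $Q_N(z)=o(h^r)$ for $z\in Z(\bar u)$.

Fix $l\in\{1,\dots,r\}$. On polynomials $Q$ of degree at most $r$, consider the linear functional giving the coefficient of $t^l$ in $Q(tb)$. It vanishes whenever all the evaluations $Q(z)$, $z\in Z(\bar u)$, vanish. It is therefore a linear combination of these evaluations, with coefficients independent of $N$. Applying it to $Q_N$ gives
$$h^lD^lf(y)[b]^l=o(h^r).$$
Dividing by $h^l$ and passing to the limit, we find $D^lf(p)[b]^l=0$. This holds for every $l\le r$, contrary to the assumption on $p$. □

### 3.4. The proofs of Theorem 3.1 and Theorem 3.2

For Theorem 3.1, let $K$ be the set of stationary limit points. For Theorem 3.2, let $K$ be the set of all limit points. In both cases $K$ is nonempty and compact. Take $N,\delta,c$ from Proposition 3.9.

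We claim that there is a $\delta'\in(0,\delta]$ such that, for all large $k$,
$$\Delta_k\le\delta'\ \Longrightarrow\ \operatorname{dist}(x_k,K)\le\delta. \tag{7}$$
For Theorem 3.2 this is clear, since $\operatorname{dist}(x_k,K)\to0$. For Theorem 3.1, failure of the claim would give a subsequence with $\Delta_k\to0$ and $\operatorname{dist}(x_k,K)>\delta$. By Proposition 3.7 its limit points would be stationary and hence in $K$, which is impossible.

Proposition 3.9 remains true if $N$ is increased. By Proposition 3.6 we may thus assume that $\min_{k\le j\le k+N}\Delta_j<\delta'$ for all $k$. Then, for every $k$ from some $k_0$ on, one of the following holds:

- (a) $\Delta_j\le\Delta_k/\tau$ for some $j\in(k,k+N]$;
- (b) $f_k-f_{k+N}\ge c\Delta_k^r$.

Indeed, all the $\Delta_j$ lie in $\Delta_0\tau^{\mathbf Z}$. If (a) fails, then $\Delta_k=\min_{k\le j\le k+N}\Delta_j<\delta'$, and (b) follows from (7) and Proposition 3.9.

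Starting from $k_0$, let $k_{i+1}$ be an index $j$ as in (a) if (a) holds at $k_i$, and let $k_{i+1}=k_i+N$ otherwise. In either case
$$\Delta_{k_{i+1}}^r\le\tau^{-r}\Delta_{k_i}^r+\frac{\lambda^{Nr}}c\,(f_{k_i}-f_{k_{i+1}}).$$
Summing over finitely many $i$ and then passing to the limit gives
$$(1-\tau^{-r})\sum_i\Delta_{k_i}^r\le\Delta_{k_0}^r+\frac{\lambda^{Nr}}c\,(f_0-f_*).$$
Also $\sum_{k\ge k_0}\Delta_k^r\le N\lambda^{Nr}\sum_i\Delta_{k_i}^r$. Hence $\sum\Delta_k^r<\infty$ and $\Delta_k\to0$. Under the Weak Hypothesis, Proposition 3.7 now gives $\|g_k\|\to0$.

For large $k$, $x_k$ is arbitrarily close to $K$ in both theorems. As $r\ge2$, the Hessian is bounded on a neighborhood of $K$, and so $\omega_k\le C\Delta_k$. Proposition 3.5 yields
$$\|g_k\|\le C\Delta_k\quad\text{for all large unsuccessful }k. \tag{8}$$
This proves the last assertion of Theorem 3.2.

Next, $\sum_{k/2\le j\le k}\Delta_j^r\to0$, so $\min_{j\le k}\Delta_j=o(k^{-1/r})$. For large $k$ this minimum is first attained immediately after an unsuccessful iteration, whose index tends to infinity with $k$. Applying (8) to that iteration completes the proof of (2).

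Finally, suppose every successful iteration is expanding, and let $k'$ be the last unsuccessful iteration before $k$. Then $\Delta_{k'}\le\Delta_k/\theta$ and $\|x_k-x_{k'}\|\le R\Delta_k/(\tau-1)$. With (8) and the bound on the Hessian, this gives $\|g_k\|\le C\Delta_k$ for all large $k$. Hence $\sum\|g_k\|^r<\infty$. □

### 3.5. The proof of Theorem 3.3

The first part is immediate from Proposition 3.7. For the second, (3) and $\Delta_k\to0$ show that, for each $\eta>0$,
$$\sum\{\Delta_k : k\text{ is complete and }\|g_k\|\ge\eta\}<\infty. \tag{9}$$
Since $\mathcal D$ is finite, there is a $c>0$ such that every incomplete iteration raises $\ell^Tx$ by at least $c\Delta_k$.

We first show that $\ell^Tx_k$ converges. The values of $\ell^Tx$ at the stationary points in $L(x_0)$ form a countable compact set. If $\ell^Tx_k$ does not converge, there is therefore an interval $[a,b]$, $a<b$, that avoids this set and that $\ell^Tx_k$ crosses downward infinitely often. The norm of $g$ is bounded away from zero on $\{x\in L(x_0):a\le\ell^Tx\le b\}$. During each crossing, the steps that start in this set lower $\ell^Tx$ by at least $b-a-o(1)$ in total. Only complete iterations can lower it, each by at most $\|\ell\|R\Delta_k$. This contradicts (9).

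Now suppose $p$ is a nonstationary limit point. Choose $\rho>0$ so that $\|g\|$ is bounded away from zero on the ball of radius $2\rho$ about $p$. The iterates come within $\rho$ of $p$ infinitely often. They also leave the ball infinitely often, since $g_k\to0$ along the unsuccessful iterations. On each passage from distance at most $\rho$ to the first iterate outside the ball, the $\Delta_k$ sum to at least $\rho/R$. By (9), the complete iterations contribute $o(1)$ to this sum. Each passage therefore raises $\ell^Tx$ by at least $c\rho/R-o(1)$, contradicting the convergence of $\ell^Tx_k$.

All limit points are thus stationary, so there are at most countably many. The limit points of a bounded sequence with $x_{k+1}-x_k\to0$ form a connected set [12]. Hence there is only one. □

## 4. The limits of the theory

### 4.1. The proof of Theorem 3.4

We make $f$ decrease very slowly along a bounded curve of infinite length, in the spirit of Whitney's example [16].

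*The curve.* Let $m\ge r$ be an integer and $\varepsilon=(r+1)/m$. Take $m$ so large that
$$\bar q:=1+\frac{r-1}{1+\varepsilon}\ge q .$$
By Perron's theorem on badly approximable vectors [13, Chapter II], there are $\alpha_1,\dots,\alpha_m\in\mathbf R$ and $c>0$ with $\max_l\operatorname{dist}(j\alpha_l,\mathbf Z)\ge cj^{-1/m}$ for all integers $j\ge1$. Put $M=2m+3$, and for $t\ge1$ define
$$\gamma(t)=(e^{it},e^{i\alpha_1t},\dots,e^{i\alpha_mt},t^{-1/m})\in\mathbf C^{m+1}\times\mathbf R=\mathbf R^M .$$
There is a $\kappa\in(0,1/10)$ such that
$$\|\gamma(t+2\pi j)-\gamma(t)\|\ge6\kappa t^{-1/m},\qquad t\ge1,\quad j=1,2,\dots. \tag{10}$$
For $j\le t$ this follows from the choice of the $\alpha_l$. For $j>t$ it follows from the last coordinate.

Let $U$ be the set of $y\in\mathbf R^M$ whose first complex coordinate has an argument $t>1$ satisfying $\|y-\gamma(t)\|<3\kappa t^{-1/m}$. By (10), this $t=t(y)$ is unique. The set $U$ is open. The function $t(y)$ is locally a branch of the argument, so its derivatives of each positive order are bounded on $U$.

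*The objective.* Take a smooth $\chi$ on $\mathbf R^M$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Take a smooth $\zeta$ on $\mathbf R$ that equals $0$ for $t\le2$ and $1$ for $t\ge3$. Define $G=0$ off $U$, and on $U$ put
$$G(y)=\zeta(t)\,t^{-\varepsilon}\,\chi\big(t^{1/m}(y-\gamma(t))/\kappa\big),\qquad t=t(y).$$
Let $H$ be the hyperplane on which the last coordinate $y^{(M)}$ vanishes. On $U$, $y^{(M)}$ is within a constant factor of $t^{-1/m}$. It follows that the support of $G$ lies in $U\cup H$, so $G$ is smooth off $H$. Its derivatives of order $l\le r$ are $O(t^{-\varepsilon+l/m})=O(|y^{(M)}|^{r+1-l})$. Hence $G$ is $C^r$, and it vanishes on $H$ together with its derivatives up to order $r$.

Choose $a\in(0,1)^M$ with $1,a_1,\dots,a_M$ linearly independent over $\mathbf Q$. For $x=(y,z,w)\in\mathbf R^M\times\mathbf R\times\mathbf R$, put
$$f(x)=G(y)+(z-a^Ty)^r+w^2+\varphi(x).$$
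Here $\varphi$ is smooth, vanishes on a ball large enough to contain all the points used below in its interior, and exceeds $\|x\|^{r+1}$ for large $\|x\|$. The level sets of $f$ are then compact.

At a point $p$ in this ball with $y\in H$, $z=a^Ty$, and $w=0$, we have
$$f(p+sd)=s^r(d_z-a^Td_y)^r+s^2d_w^2+o(s^r).$$
The polynomial part is nonzero for every nonzero rational $d$. With $B=I$, therefore, $f$ has type at most $r$ at $p$.

*The run.* Let $\theta=1/2$ and $\lambda_k=1$. The core directions are $\pm(e+8e_w)$, where $e_w$ is the unit vector of the variable $w$, and $e$ is either zero or one of the other coordinate vectors. They form a maximal positive basis.

Write $S(t)=\varepsilon t^{-1-\varepsilon}$ for the rate of decrease of $t^{-\varepsilon}$. Define $T(\Delta)$ by $S(T(\Delta))=\Delta^{r-1}$, so that $T(\Delta)$ is a constant multiple of $\Delta^{1-\bar q}$. To *place* $(y,z)$ at $t$ means to round $\gamma(t)$ to a nearest $y\in\Delta_k\mathbf Z^M$, and then to round $a^Ty$ to a nearest $z\in\Delta_k\mathbf Z$.

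Take $\Delta_0$ small, set $t_0=T(2\Delta_0)$ and $w_0=\Delta_0/3$, and place $(y_0,z_0)$ at $t_0$. At iteration $k$, with $\Delta=\Delta_k$, proceed as follows.

- If $t_k<T(\Delta)$, set $t_{k+1}=t_k+10\Delta$, place $(y,z)$ at $t_{k+1}$, and move $w$ to the point of $w_k+\Delta\mathbf Z$ nearest to $0$.
- Otherwise set $t_{k+1}=t_k$ and $s_k=0$, so that $\Delta$ is halved.

The steps are $\Delta$ times bounded integer vectors, which we include in $L_k$. For small $\Delta_0$ we have $T(\Delta)+10\Delta<T(\Delta/2)$, so two halvings are never consecutive. Consequently
$$\|y_k-\gamma(t_k)\|_\infty\le\Delta,\qquad|z_k-a^Ty_k|\le\Delta,\qquad|w_k|\in\{\Delta/3,\,2\Delta/3\},$$
and $T(2\Delta)\le t_k\le T(\Delta)+10\Delta$.

We check that this is a run of Algorithm 1 when $\Delta_0$ is small. On $[t_k-3\Delta,\,t_k+13\Delta]$ we have $\Delta^{r-1}/2\le S\le2^r\Delta^{r-1}$. Also $\Delta=o(t_k^{-1/m})$ as $\Delta\to0$, because $m\ge r$. It follows that if $t\in[t_k,t_k+10\Delta]$ and $\|y-\gamma(t)\|_\infty\le2\Delta$, then
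$$y\in U,\qquad |t(y)-t|\le\arcsin(2\sqrt2\,\Delta)\le3\Delta,\qquad G(y)=t(y)^{-\varepsilon}.$$

A step of the first kind thus raises $t(y)$ by at least $4\Delta$, and lowers $G$ by at least $2\Delta^r$. It raises $(z-a^Ty)^r$ by at most $\frac54\Delta^r$, and it does not raise $w^2$. So it is successful.

A core step changes $G$ by at most $6\cdot2^r\Delta^r$ and $(z-a^Ty)^r$ by at most $(2^r+1)\Delta^r$. For $\Delta\le1/2$ these changes total at most $29\Delta^2$, while $w^2$ rises by at least $(64-\frac{32}3)\Delta^2$. So no core step ever lowers $f$. The choice $s_k=0$ is therefore permitted, and every iteration is complete.

Each value of $\Delta_k$ is used finitely often, so $\Delta_k\to0$ and $t_k\to\infty$. Every limit point is thus a point $p$ of the kind examined above. The number of iterations with $\Delta_k=\Delta$ is at least
$$\frac{T(\Delta)-T(2\Delta)-20\Delta}{10\Delta}\ge c\Delta^{-\bar q}.$$
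Hence $k\ge c(2\Delta_k)^{-\bar q}$ once $\Delta_k<\Delta_0$. Finally, $\|g_k\|\ge2|w_k|\ge\frac23\Delta_k$. □

### 4.2. Two examples with nonstationary limit points

Both examples use coordinate search, whose core steps are $\pm\Delta_ke_i$, with $\theta=1/2$. They refine the phenomenon found by Audet [1] by showing which of our hypotheses prevent it.

Each contains a term
$$P(\alpha,w)=w^2+\alpha w^3+w^4,$$
and starts from $w_0=\Delta_0/3$, so that $w_k$ never vanishes. For $|\alpha|\le7/5$ we have $P\ge w^2/2$, and $\partial P/\partial w=w(2+3\alpha w+4w^2)$ has the sign of $w$. Moreover,
$$P(\alpha,2s)-P(\alpha,-s)=3s^2(1+3\alpha s+5s^2)>0\quad\text{for }s\ne0 .$$
Suppose $\Delta_k=2^{-j}\Delta_0$ is the smallest value so far, so that $w_k\in\Delta_k((-1)^j/3+\mathbf Z)$. If both steps in $w$ fail, these properties of $P$ force
$$w_k=(-1)^j\Delta_k/3. \tag{11}$$
The alternating sign will drive another variable back and forth.

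#### 4.2.1. A flat direction

The type condition in Theorem 3.1 cannot be replaced by smoothness.

**PROPOSITION 4.1.** *There is an $f\in C^\infty(\mathbf R^3)$, with compact level sets and three stationary points, on which a run of coordinate search has $\limsup\|g_k\|>0$, although every iteration is complete and every success doubles $\Delta_k$.*

*Proof.* Let $\varphi\ge0$ be smooth and convex, with zero set $[0,1]$. Let $h(\xi)=\frac12e^{-1/(\xi(1-\xi))}$ on $(0,1)$ and $h=0$ elsewhere. Then $0\le h\le\delta/2$, where $\delta(\xi)=\operatorname{dist}(\xi,\mathbf R\setminus(0,1))$. Put
$$f(\xi,w,z)=\varphi(\xi)+P(\tanh\xi,w)+z^2+zh(\xi).$$
The level sets are compact. The stationary points have $w=0$, $z=-h(\xi)/2$, and $\xi\in\{0,\frac12,1\}$. Start from $(0,\frac13,0)$ with $\Delta_0=1$, and always try the best core step.

We show by induction that $z_k=0$ and $\delta(\xi_k)\le2\Delta_k$. A step in $z$ changes $f$ by $\Delta_k^2\pm\Delta_kh(\xi_k)\ge0$, and so is not accepted. After a success, $\delta(\xi_{k+1})\le3\Delta_k\le2\Delta_{k+1}$. Since $f(\cdot,w_k,0)$ is strictly monotone on $[0,1]$, a failure requires $\delta(\xi_k)<\Delta_k=2\Delta_{k+1}$. This completes the induction.

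Let $k_j$ be the first unsuccessful iteration with $\Delta_k=2^{-j}$. It exists by Proposition 3.6, and it satisfies (11). Along these iterations $g_k\to0$ by Proposition 3.5, so $\varphi'(\xi_k)\to0$ and $f_k\to0$. Hence $f_*=0$. It follows that $w_k\to0$ and $\operatorname{dist}(\xi_k,[0,1])\to0$ along the whole sequence.

For $w>0$, $f(\cdot,w,0)$ increases on $[0,\infty)$. For $w<0$, it decreases on $(-\infty,1]$. By (11), $\xi_{k_j}<2^{-j}$ for even $j$, and $\xi_{k_j}>1-2^{-j}$ for odd $j$.

We claim that for large $j$ some iterate between $k_j$ and $k_{j+1}$ has $\xi_k\in[\frac18,\frac78]$. This is clear if all the accepted steps in that range are shorter than $\frac14$. Otherwise one of them has length exactly $\frac14$, since $\Delta_k$ grows only by doubling. It must be a step in $\xi$, with both ends in $[-\frac18,\frac98]$, so one end lies in $[\frac18,\frac78]$. At all such iterates $\|g_k\|\ge h(\xi_k)\ge h(\frac18)>0$. □

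#### 4.2.2. A maximal positive basis

The last example shows that the full limit cannot be added to Theorem 3.2. It also shows that the conclusion of Theorem 3.3 for minimal positive bases does not extend to maximal ones.

**PROPOSITION 4.2.** *There is a polynomial on $\mathbf R^4$, with $L(x_0)$ compact and containing finitely many stationary points, on which coordinate search has $\limsup\|g_k\|>0$ when it uses $\lambda_k=1$ and accepts the first improvement in a fixed order.*

*Proof.* Let $\psi=\xi^2+\eta^2-1$ and
$$f(\xi,\eta,w,z)=\psi^6+P(\xi,w)+z^2+\eta z .$$
Start from $(1,0,\Delta_0/3,0)$, with $\Delta_0$ small enough that $f_0\le2^{-6}$, and try the two steps in $z$ last.

We have $z^2+\eta z=(z+\eta/2)^2-\eta^2/4$ and $P(\xi,w)\ge w^2-\xi^4/4$, and $P(\xi,w)\ge0$ for $|\xi|\le2$. These bounds show that $L(x_0)$ is compact and lies in $\{|\xi|\le7/5\}$. A stationary point there satisfies $w=0$, $z=-\eta/2$, and $\xi\psi^5=\eta(24\psi^5-1)=0$. There are finitely many such points.

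Suppose $z_k=0$, so that $|\psi(\xi_k,\eta_k)|\le\frac12$. Suppose also that the first six steps fail, and write $\Delta=\Delta_k$. Then (11) holds. Since both steps in $\xi$ fail, there is a $\xi'$ within $\Delta$ of $\xi_k$ at which $\partial f/\partial\xi$ vanishes:
$$12\,\xi'\,\psi(\xi',\eta_k)^5+w_k^3=0. \tag{12}$$
Thus $|\psi(\xi',\eta_k)|\ge(\Delta^3/648)^{1/5}$. On the square of half-side $\Delta$ about $(\xi_k,\eta_k)$, $\psi$ varies by only $O(\Delta)$. If $\Delta_0$ is small, $\psi$ therefore has constant sign on this square.

The sign is positive, for otherwise a step increasing $|\eta|$ would succeed. Since $\eta_k\in\Delta\mathbf Z$, it follows that $\eta_k=0$, for otherwise the step reducing $|\eta|$ would succeed. The steps in $z$ then raise $f$ by $\Delta^2$ and fail as well. By induction, $z_k=0$ for all $k$.

At an unsuccessful iteration we now have $|\xi_k|>1$, and by (12) the sign of $\xi_k$ is opposite to that of $w_k$. By (11), $\xi_k$ changes sign infinitely often. As $\Delta_k\to0$, there is a subsequence with $\xi_k\to0$. Along it, $|\psi|\le\frac12$ gives $\eta_k^2\ge\frac12-o(1)$. Since $\partial f/\partial z=\eta_k$ at $x_k$, we conclude that $\limsup\|g_k\|\ge1/\sqrt2$. □

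## 5. Concluding remarks

The rate in (2) is asymptotic. Its exponent does not depend on $n$, but the constants in Proposition 3.9 come from a compactness argument, and we have no useful bound on them. Theorem 3.4 uses steps outside the core pattern, and a dimension that grows as $q$ approaches $r$. It leaves open the best exponent in a fixed dimension, and the best exponent for methods that take only core steps.

We have also kept the assumption of bounded patterns, which makes the alphabet in §3.3 finite. Methods with unrestricted search steps, or with a growing set of directions, would need a substitute for Proposition 3.8.
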